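\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Quiz Show Games on Graphs: \\ When Does Connected Search Cost Nothing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the quiz show model of reconnaissance, a drone visits dangerous sites until it is lost, and an adversary distributes the prizes. The model allows the sites to be visited in any order. We place them on a graph: the drone starts where it likes, but each new site must adjoin one already passed. Call the graph \emph{lossless} if this restriction never lowers the value of the game without consolation prizes, whatever the survival probabilities. We prove that a connected claw-free graph on at least three vertices is lossless if and only if it has no cut vertex. This solves the arbitrary-start game on every bridgeless network with hazards on its edges: the value has a closed form, and optimal strategies can be found in polynomial time. The solution extends to consolation prizes when the main prize budget is large enough. The proof rests on an extension of the Dvoretzky--Motzkin cycle lemma to 2-connected claw-free graphs, which need not be Hamiltonian. For an arbitrary connected graph of toughness $\tau$, we show that the worst-case fraction of the value retained is within an absolute constant factor of $\min\{1,\sqrt{\tau}\}$.
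\end{abstract}

\section{Introduction}

\cite{yao2026} turned the Quiz Show Problem of \cite{kadane1969} into a zero-sum game. A contestant answers questions until she gets one wrong, and a host spreads the prize money over the questions so as to minimize her winnings. Their leading application is reconnaissance. The questions are sites, the prizes are information, and a wrong answer is the loss of a drone.

A contestant may take the questions in any order, but a drone may have to cross one dangerous site to reach another. \cite{lidbetter2020} modeled this by placing the sites on a graph and regarding a site as secure once it has been passed. He solved the resulting \emph{search and rescue game} on trees with a fixed starting point. Here the drone may be inserted anywhere, and we ask which graphs allow it to do as well as if there were no graph at all.

One answer can be read off from \cite{yao2026}. When the main prize budget is large, their first theorem has the contestant use a random rotation of a single cyclic order of the questions. Such a strategy can be carried out along any Hamiltonian cycle. We show that the cycle itself is unnecessary. What matters is the property expressed by the cycle lemma: numbers with a non-negative total, placed around a circle, can be collected in order without the running total ever becoming negative. Many graphs with no Hamiltonian cycle have the same property, provided the collected set is only required to stay connected.

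\subsection{Problem Definitions and Main Results}

Let $G$ be a connected simple graph on a set $V$ of $n\ge3$ sites. Site $i$ is passed with probability $\alpha_i\in(0,1)$, independently of the others. Write
\[
w_i=\frac{1-\alpha_i}{\alpha_i},\qquad \pi(S)=\prod_{i\in S}\alpha_i,
\]
and, for any vector $g$, write $g(S)=\sum_{i\in S}g_i$. A \emph{search} is an ordering $\sigma$ of $V$ in which every initial segment induces a connected subgraph. The first site is unrestricted. If $S_i^\sigma$ is the initial segment ending at $i$, then the contestant passes $i$ with probability $P_i^\sigma=\pi(S_i^\sigma)$.

In the \emph{basic game}, the host chooses a probability vector $q$ of prizes, the contestant chooses a search, and her payoff is $\sum_i q_iP_i^\sigma$. Denote the value by $v(G,\alpha)$. On the complete graph it equals
\[
v_0(\alpha)=\frac{1-\pi(V)}{w(V)}
\]
\citep{lidbetter2020}. We call $G$ \emph{lossless} if $v(G,\alpha)=v_0(\alpha)$ for every $\alpha$, and we put
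\[
\rho(G)=\inf_\alpha\frac{v(G,\alpha)}{v_0(\alpha)}.
\]

A graph is \emph{claw-free} if no vertex has three pairwise non-adjacent neighbors. The main example for us is a road network whose sites are its edges, two sites being adjacent when they share an endpoint. The \emph{toughness} $\tau(G)$ is the minimum of $|X|/c(G-X)$ over all $X\subseteq V$ for which the number $c(G-X)$ of components is at least two. Complete graphs have toughness $\infty$.

Our main result, Theorem~\ref{thm:main}, is that a claw-free graph is lossless exactly when it is 2-connected. In that case an optimal strategy mixing at most $n$ searches can be computed in polynomial time. For a road network, the only obstruction is therefore a bridge with an edge on each side of it. The cycle lemma behind this result is proved in Section~\ref{sec:cycle}.

Section~\ref{sec:clawfree} gives two further consequences. On the same graphs we solve the three variants of \cite{yao2026}, each in an explicit range of parameters. We also show that a continuous network, searched from an arbitrary start, attains the unrestricted value for every non-increasing function of the search time if and only if it has no bridge.

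In Section~\ref{sec:general} we drop claw-freeness. We do not obtain an exact characterization there, but we determine $\rho(G)$ up to an absolute constant factor for every graph.

\section{Previous work}

\subsection{Search Games on Networks}

The searches used here are the \emph{expanding searches} of \cite{alpern2013}. They solved the game whose payoff is the search time on rooted trees and on 2-edge-connected networks. For the latter they mix a search with its reverse. That argument needs a payoff that is linear in time, and survival probabilities are not.

For the search and rescue game with a fixed start, \cite{lidbetter2020} treats trees and \cite{xie2022} treat cycles. \cite{brethouwer2023} study a version on partially ordered sets. An arbitrary starting point was studied for pathwise search by \cite{dagan2008} and \cite{alpern2008}. \cite{baston2013} solved an arbitrary-start game with search costs and unit travel costs on Hamiltonian graphs.

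Our question is modeled on the theorem of \cite{gal2001}, which characterizes the networks on which a random Chinese postman tour is optimal.

\subsection{Other Relevant Work}

The cycle lemma goes back to \cite{dvoretzky1947}. Its real-valued form is often told as a puzzle about gas stations on a circular road. \cite{javaheri2007} uses uniform covers by closed walks to prove related chord theorems on networks.

The reduction in our proof adapts the moat-growing method of \cite{goemans1995} for the prize-collecting Steiner tree problem. The idea of letting every component with funds pay for its boundary, and then charging a tree at most two boundary crossings per component, is theirs. We apply it to vertex weights and need it to hold for every initial segment of a search.

Toughness was introduced by \cite{chvatal1973}. Toughness 2 does not force a Hamiltonian cycle \citep{bauer2000}. The ellipsoid method was applied to search games with best response oracles by \cite{hellerstein2019}; our algorithm uses the cycle lemma in place of such an oracle.

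\section{Strategies and Payoffs}

The probability of failing at site $i$ is $w_iP_i^\sigma$. Hence every search satisfies
\begin{equation}\label{eq:conservation}
\sum_{i\in V}w_iP_i^\sigma=1-\pi(V).
\end{equation}
Call a mixed strategy \emph{equalizing} if the expectation of $P_i^\sigma$ is the same for every $i$.

\begin{lemma}\label{lem:equalize}
We have $v(G,\alpha)\le v_0(\alpha)$, with equality if and only if an equalizing strategy exists. In that case every equalizing strategy is optimal, and $q=w/w(V)$ is optimal for the host.
\end{lemma}
\begin{proof}
By~(\ref{eq:conservation}), the allocation $w/w(V)$ gives payoff $v_0$ against every search. So $v_0$ is an average, with positive weights, of the expected passing probabilities of any mixed strategy. Their minimum equals $v_0$ exactly when they are all equal.
\end{proof}

For $g\in\mathbb{R}^V$, call a search \emph{$g$-feasible} if $g(S)\ge0$ for each of its initial segments $S$. We say that $G$ has the \emph{cycle property} if a $g$-feasible search exists whenever $g(V)\ge0$.

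\begin{lemma}\label{lem:separate}
Suppose $G$ has the cycle property and $F:2^V\to\mathbb{R}$ is non-increasing. Then there is a mixture of at most $n$ searches under which the expectation of $F(S_i^\sigma)$ is the same for all $i$. In particular, $G$ is lossless.
\end{lemma}
\begin{proof}
Suppose the convex hull of the vectors $(F(S_i^\sigma))_{i\in V}$ misses the line of constant vectors. Strict separation gives a vector $g$ with $g(V)=0$ and $\sum_i g_iF(S_i^\sigma)<0$ for every search. But if $\sigma$ is $g$-feasible, with initial segments $T_1\subset\dots\subset T_n$, then summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{i\in V} g_iF(S_i^\sigma)=\sum_{j=1}^{n-1}g(T_j)\bigl(F(T_j)-F(T_{j+1})\bigr)\ge0,
\end{equation}
a contradiction. The required mixture is a non-negative solution of $n$ linear equations, so a basic solution uses at most $n$ searches. For the last assertion take $F=\pi$ and apply Lemma~\ref{lem:equalize}.
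\end{proof}

An equalizing strategy cannot exist if a few nearly safe sites must always be visited too early. The next lemma makes this precise.

\begin{lemma}\label{lem:obstruction}
Let $A_1,\dots,A_k$, with $k\ge2$, be disjoint non-empty sets of sites with no edges between different sets. For a site $i$ outside these sets, let $\ell_i$ be $0$, $1/2$ or $1$ according as $i$ is adjacent to none, exactly one or at least two of them. Put $\ell_i=0$ on the sets themselves. If $\ell(V)<k$, then $G$ is not lossless. In particular, no graph with $\tau(G)<1$, and so no graph with a cut vertex, is lossless.
\end{lemma}
\begin{proof}
Choose a \emph{terminal} $t_j$ in each $A_j$. For now, give the terminals passing probability $a\in(0,1)$ and all other sites passing probability $1$. Every search has
\[
\sum_{j=1}^k P^\sigma_{t_j}=a+\dots+a^k<\frac a{1-a}.
\]

The initial segment ending at the second terminal contains a path between the first two terminals. This path leaves one of the sets $A_j$ and enters another, so its interior has $\ell$-weight at least $1$. Its interior sites all have $P_i^\sigma\ge a$. Therefore, for $a<1-\ell(V)/k$, every search satisfies
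\[
k\sum_{i\in V}\ell_iP_i^\sigma-\ell(V)\sum_{j=1}^kP^\sigma_{t_j}\ \ge\ a\left(k-\frac{\ell(V)}{1-a}\right)>0.
\]
There are finitely many searches, so the left-hand side stays positive for all of them when the probabilities equal to $1$ are lowered slightly. Under an equalizing strategy it would have expectation zero. By Lemma~\ref{lem:equalize}, $G$ is not lossless.

If $\tau(G)<1$, take the sets $A_j$ to be the components of $G-X$ for a set $X$ attaining the toughness. Then $\ell(V)\le|X|<k$.
\end{proof}

\section{A Cycle Lemma for Graphs}\label{sec:cycle}

Think of a positive $g_i$ as fuel found at $i$, and of a negative $g_i$ as fuel consumed there. We will move a little fuel from every source to its neighbors and solve the resulting simpler instance. We then show that its solution, with unnecessary detours postponed, also works for the original instance.

\begin{theorem}\label{thm:cycle}
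Suppose that either
\begin{enumerate}
\item[(a)] $G$ is 2-connected and claw-free, or
\item[(b)] $\tau(G)\ge2$.
\end{enumerate}
Then $G$ has the cycle property. For rational $g$ with $g(V)\ge0$, a $g$-feasible search can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $g(V)\ge0$. We use induction on the number of non-zero entries of $g$. A \emph{station} is a component $K$ of the subgraph induced by $\{i:g_i\ge0\}$ such that $g(K)>0$. There are no edges between different stations. Every site outside the stations has $g_i\le0$, and the inequality is strict if the site is adjacent to a station.

If there is no station, then $g=0$ and any search is feasible. If there is exactly one, search it first and continue in any connected order. The running total is first non-decreasing and then non-increasing, and it ends at $g(V)\ge0$. So assume that there are $k\ge2$ stations.

\medskip\noindent\emph{Reducing the instance.}
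Define a load $\ell_i$ that is zero except at the sites outside the stations and adjacent to at least one of them.

In case (a), let $\ell_i$ be half the number of stations adjacent to $i$. Claw-freeness gives $\ell_i\le1$. The neighbors of a station separate it from the other stations, so there are at least two of them.

In case (b), let $\ell_i=1/2$. Each station is a component of the graph obtained by deleting the loaded sites, so there are at least $2k$ loaded sites.

In both cases $\ell(V)\ge k$. Choose a site with $g_i>0$ in each station. Put $h_i=1$ at the chosen sites and $h_i=-\ell_i$ elsewhere, so that $h(V)\le0$. Whenever $h_i\ne0$, it has the same sign as $g_i$. Define
\[
\varepsilon=\min\{g_i/h_i:h_i\ne0\}>0,\qquad g'=g-\varepsilon h.
\]
Then $g'(V)\ge0$, and $g'$ has fewer non-zero entries than $g$. Moreover,
\begin{equation}\label{eq:signs}
g'_i\ge0\text{ on the stations},\qquad g'_i\le0\text{ elsewhere}.
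\end{equation}
By induction there is a $g'$-feasible search $\sigma'$. Below, ``station'' always refers to the original vector $g$.

\medskip\noindent\emph{Choosing connecting paths.}
For each station, take the shortest initial segment of $\sigma'$ that contains a site in or adjacent to that station. Label the stations $K_1,\dots,K_k$ so that the corresponding segments satisfy $T_1\subseteq\dots\subseteq T_k$.

If $\sigma'$ starts inside a station, that station must be $K_1$. Every other station is first entered from a neighboring site that comes earlier in $\sigma'$. Thus, for $j\ge2$, the last site $z_j$ of $T_j$ is adjacent to $K_j$, and
\begin{equation}\label{eq:last}
\begin{gathered}
T_j\text{ is disjoint from }K_j\cup\dots\cup K_k,\\
\text{and }z_j\text{ is its only site adjacent to this union.}
\end{gathered}
\end{equation}

The set $U_j=T_j\cup K_1\cup\dots\cup K_{j-1}$ is connected. Take a shortest path within $U_j$ from $K_1\cup\dots\cup K_{j-1}$ to $z_j$, and delete its first site. Call the remaining path $Q_j=(u_1,\dots,u_m)$, so that $u_m=z_j$. It avoids all the stations. We claim that
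\begin{equation}\label{eq:load}
\ell(Q_j)\le1.
\end{equation}

This is immediate if $m=1$, so let $m\ge2$. Since the path is shortest, only $u_1$ is adjacent to any of $K_1,\dots,K_{j-1}$. By~(\ref{eq:last}), only $u_m$ is adjacent to any of $K_j,\dots,K_k$. So only $u_1$ and $u_m$ carry load, which proves~(\ref{eq:load}) in case (b).

In case (a), suppose $u_1$ were adjacent to two stations. Both would be among $K_1,\dots,K_{j-1}$, so neither would be adjacent to $u_2$. A neighbor of $u_1$ in each of them, together with $u_2$, would give a claw at $u_1$. Similarly, if $u_m$ were adjacent to two stations, both would be among $K_j,\dots,K_k$, and with $u_{m-1}$ they would give a claw at $u_m$. So each end of $Q_j$ has load $1/2$, and~(\ref{eq:load}) holds.

\medskip\noindent\emph{The new search.}
Let $\sigma$ visit
\[
K_1,\ Q_2,\ K_2,\ \dots,\ Q_k,\ K_k
\]
in turn, skipping sites already visited, and then visit all remaining sites in any connected order. Each station is searched in a connected order, beginning at a neighbor of $z_j$ when $j\ge2$. Then $\sigma$ is a search.

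Let $S$ be an initial segment of $\sigma$ that ends while $Q_j$ is being visited. Then
\[
K_1\cup\dots\cup K_{j-1}\subseteq S\subseteq U_j.
\]
The set $U_j\setminus S$ avoids the stations, and $U_j\setminus T_j$ lies within them. By~(\ref{eq:signs}) and the feasibility of $\sigma'$,
\[
g'(S)\ge g'(U_j)\ge g'(T_j)\ge0.
\]
Also, by~(\ref{eq:load}),
\[
h(S)\ge(j-1)-\ell(Q_2)-\dots-\ell(Q_j)\ge0.
\]
Hence $g(S)=g'(S)+\varepsilon h(S)\ge0$.

The running total of $g$ does not decrease while a station is being searched. After $K_k$ it does not increase, and it ends at $g(V)\ge0$. Therefore $\sigma$ is $g$-feasible.

Finally, the recursion has depth at most $n$, and each level takes polynomially many operations. Since $h_i\in\{0,-1/2,\pm1\}$, each level at most doubles a common denominator of the weights, and it never increases their absolute values. So the algorithm runs in polynomial time.
\end{proof}

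\section{Claw-Free Graphs and Networks}\label{sec:clawfree}

\begin{theorem}\label{thm:main}
For a connected claw-free graph $G$ on $n\ge3$ vertices, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is 2-connected.
\item[(ii)] $G$ has the cycle property.
\item[(iii)] $G$ is lossless.
\end{enumerate}
When they hold, the basic game has value
\[
v(G,\alpha)=\frac{1-\prod_{i\in V}\alpha_i}{\sum_{i\in V}(1-\alpha_i)/\alpha_i},
\]
and it is optimal for the host to take $q_i$ proportional to $(1-\alpha_i)/\alpha_i$. For rational $\alpha$, an optimal mixture of at most $n$ searches can be computed in polynomial time.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:cycle} shows that (i) implies (ii), Lemma~\ref{lem:separate} that (ii) implies (iii), and Lemma~\ref{lem:obstruction} that (iii) implies (i). The value and the host's strategy come from Lemma~\ref{lem:equalize}.

For the algorithm, consider the following system in the unknown $g$:
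\begin{equation}\label{eq:system}
g(V)=0,\qquad \sum_{i\in V}g_iP_i^\sigma\le-1\quad\text{for every search }\sigma.
\end{equation}
Given a rational $g$ with $g(V)=0$, Theorem~\ref{thm:cycle} finds a $g$-feasible search. By~(\ref{eq:abel}), the constraint of that search is violated. So the system is infeasible, and it has a polynomial-time separation oracle whose constraints have polynomial encoding length.

Given such an oracle for an infeasible system, the ellipsoid method finds an infeasible subsystem of polynomial size in polynomial time \citep[Chapter 6]{grotschel1988}. Let $\Sigma$ be the set of searches appearing in it. The convex hull of $\{P^\sigma:\sigma\in\Sigma\}$ contains a constant vector, since otherwise a suitably scaled separating vector would solve the subsystem. A linear program over $\Sigma$ now finds an equalizing mixture, and a basic solution uses at most $n$ searches.
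\end{proof}

Now let the sites be the edges of a connected multigraph $H$. Then $G$ is the line graph of $H$, which is claw-free. Call a bridge of $H$ \emph{inner} if both components left by its removal contain an edge. The inner bridges are exactly the cut vertices of $G$.

\begin{corollary}\label{cor:network}
Let $H$ be a connected network with at least three edges, and let $B$ be its set of inner bridges. The game on the edges of $H$ is lossless if and only if $B$ is empty. In every case,
\[
\frac{1-\pi(V)}{w(V)+w(B)}\ \le\ v(G,\alpha)\ \le\ \frac{1-\pi(V)}{w(V)}.
\]
\end{corollary}
\begin{proof}
Only the lower bound remains to be proved. Give each inner bridge a parallel copy with the same passing probability. The new network is lossless, so its value is $(1-\pi(V)\pi(B))/(w(V)+w(B))$. Keeping only the first copy of each edge turns a search of the new network into a search of $H$, and no passing probability decreases.
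\end{proof}

These results reach graphs on which no rotation strategy is available. For example, join two junctions by three paths of three edges each. The network has no bridge, so it is lossless. Its line graph consists of two triangles joined by three paths of length two. A Hamiltonian cycle would have to use all three paths, and so cross between the triangles an odd number of times.

\subsection{Main and Consolation Prizes}

In the games of \cite{yao2026}, site $i$ carries a main prize $r_i\ge0$ and a consolation prize $r_i'\ge0$. The payoff is
\[
\sum_{i\in V}(r_i+w_ir_i')P_i^\sigma .
\]
A single equalizing strategy, which does not depend on the budgets, solves all three of their variants in the following ranges.

\begin{corollary}\label{cor:bimodal}
Let $G$ be lossless. In each of the following cases, every equalizing strategy is optimal and the value is the same as on the complete graph.
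\begin{enumerate}
\item[(a)] The consolation prizes are fixed, and the host distributes a main budget $M\ge\sum_iw_i(\max_jr'_j-r'_i)$. The value is $v_0\,(M+\sum_iw_ir_i')$.
\item[(b)] The host divides one budget $T$ among both kinds of prize, and $\alpha_i\le1/2$ for all $i$. The value is $v_0T$.
\item[(c)] The host distributes separate budgets $M$ and $C$, and $M\ge C(w(V)-\min_iw_i)$. The value is $v_0\,(M+C\min_iw_i)$.
\end{enumerate}
\end{corollary}
\begin{proof}
An equalizing strategy earns $v_0\sum_i(r_i+w_ir_i')$, which in each case is at least the stated value. For the upper bounds we give host strategies that work against all permutations.

In (a), put $\lambda=(M+\sum_iw_ir'_i)/w(V)$ and $r_i=w_i(\lambda-r'_i)$. These prizes sum to $M$, and the hypothesis makes them non-negative. By~(\ref{eq:conservation}), every permutation earns $\lambda(1-\pi(V))$, which is the stated value.

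In (b), take $r=Tw/w(V)$ and $r'=0$. In (c), put all of $C$ on a site minimizing $w_i$ and allocate $M$ as in (a).
\end{proof}

Part (c) covers the whole range of Corollary 5 of \cite{yao2026}. Their formula for the value therefore holds on every bridgeless network.

\subsection{Continuous Networks}

Lemma~\ref{lem:separate} applies to any monotone payoff, and this gives a characterization in the continuous model of \cite{alpern2013}. Let $N$ be a connected network with finitely many arcs and total length $L$. The hider chooses any point of $N$. The searcher chooses nested, closed, connected sets $S(t)$ of length $t$, for $0\le t\le L$, starting from a point of her choice. She receives $u(t)$ if the hider is first covered at time $t$.

\begin{theorem}\label{thm:continuous}
The game on $N$ has value $\bar u=\frac1L\int_0^Lu(t)\,dt$ for every non-increasing $u:[0,L]\to\mathbb{R}$ if and only if $N$ has no bridge.
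\end{theorem}
\begin{proof}
Hiding uniformly gives payoff $\bar u$ against every search.

Suppose $N$ has no bridge. Subdivide it into at least three edges, with lengths $l_i\le\delta$. Apply Theorem~\ref{thm:cycle} and Lemma~\ref{lem:separate} to the line graph, with $F(S)=u(l(S))$. This gives a mixed search under which all the numbers $F(S_i^\sigma)$ have the same expectation $c$. For each search, $\sum_il_iF(S_i^\sigma)$ is a Riemann sum for $u$ with mesh at most $\delta$. Hence
\[
c\ge\bar u-\delta\,\frac{u(0)-u(L)}L.
\]
Each point of edge $i$ is covered by time $l(S_i^\sigma)$, so the searcher guarantees $c$. Letting $\delta\to0$ shows that the value is $\bar u$.

Conversely, let $J$ be the open middle third of a bridge, and let $\eta$ be its length. A connected set that misses a point of $J$ also misses one of the outer thirds, so it has length at most $L-\eta$. Let $u(t)=1$ for $t\le L-\eta/2$, and $u(t)=0$ afterwards. Every search covers $J$ by this deadline. Hiding uniformly outside $J$ therefore holds the payoff to
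\[
1-\frac{\eta}{2(L-\eta)}<1-\frac\eta{2L}=\bar u. \qedhere
\]
\end{proof}

For instance, if the drone is lost at rate $\lambda$ per unit of new ground covered, every bridgeless network has value $(1-e^{-\lambda L})/(\lambda L)$.

\section{General Graphs}\label{sec:general}

By Corollary~\ref{cor:network}, a network with hazards on its edges always retains at least half of the unrestricted value. When the sites are the vertices of an arbitrary graph, the loss can be much greater. Its order of magnitude is determined by toughness.

We use the following theorem of \cite{win1989}. If $G$ is connected, $\Delta\ge3$ is an integer, and $c(G-X)\le(\Delta-2)|X|+2$ for every $X\subseteq V$, then $G$ has a spanning tree of maximum degree at most $\Delta$.

\begin{theorem}\label{thm:tough}
Every connected non-complete graph $G$ of toughness $\tau$ satisfies
\[
\frac{\sqrt\tau}{1+8\sqrt\tau}\ \le\ \rho(G)\ \le\ \min\{1,4\sqrt\tau\}.
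\]
Moreover, $G$ is lossless if $\tau\ge2$, and is not lossless if $\tau<1$.
\end{theorem}
\begin{proof}
The last sentence follows from Theorem~\ref{thm:cycle} and Lemmas~\ref{lem:separate} and~\ref{lem:obstruction}.

\medskip\noindent\emph{Upper bound.}
Choose $X$ with $k=c(G-X)\ge2$ and $|X|=\tau k$. Put $\theta=\sqrt\tau$ and $a=1/(1+\theta)$. Give one terminal in each component of $G-X$ passing probability $a$, give the sites of $X$ passing probability $1-a$, and give all other sites passing probability $1$. By continuity it suffices to consider this limiting choice. We have
\[
w(V)=k\theta+|X|/\theta=2k\theta,\qquad 1-\pi(V)\ge a,
\]
so $v_0\ge a/(2k\theta)$.

Let the host divide the prize equally among the terminals. Every search visits $X$ before its second terminal, so its payoff is at most
\[
\frac1k\left(a+(1-a)\sum_{j\ge2}a^j\right)=\frac{a+a^2}{k}\le\frac{2a}k.
\]
Hence $\rho(G)\le4\theta$. Lemma~\ref{lem:equalize} gives $\rho(G)\le1$.

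\medskip\noindent\emph{Lower bound.}
Fix $\alpha$, and define the \emph{cost} of a connected set $S$ to be $1/\pi(S)$. Suppose $V$ is covered by connected sets of total cost $Z$. The contestant can pick one of them with probability proportional to its cost and search it first. She then passes every site with probability at least $1/Z$. We will construct a cheap cover, using the estimate
\begin{equation}\label{eq:cost}
\frac1{\pi(S)}=\prod_{i\in S}(1+w_i)\le e^{w(S)}\le1+2w(S)\qquad\text{if }w(S)\le1.
\end{equation}

By Win's theorem, $G$ has a spanning tree of maximum degree at most $\Delta=\lceil1/\tau\rceil+2$. Root it anywhere. While the remaining tree has $w$-weight at least $1$, choose a deepest site $i$ whose remaining subtree $R$ has weight $\omega\ge1$, and remove $R$. The set $R-i$ consists of at most $\Delta$ branches, each of weight less than $1$. We claim that $R$ can be covered at cost at most $(\sqrt\Delta+5)\omega$.

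If $\omega\ge\sqrt\Delta$, cover $R$ by $\{i\}$ and the separate branches. By~(\ref{eq:cost}), the cost is at most
\[
1+\Delta+2\omega\le(\sqrt\Delta+3)\omega.
\]

If $\omega<\sqrt\Delta$, put $\beta=\omega-w_i$. Start with each branch in its own group, and repeatedly merge two groups whose weights are both at most $1/2$. This leaves at most $2\beta+1$ groups, each of weight at most $1$. (If there are no branches, use one empty group.) Adding $i$ to each group makes it connected. By~(\ref{eq:cost}) and the inequality of arithmetic and geometric means, the total cost is at most
\[
(1+w_i)(1+4\beta)\le\left(\omega+\tfrac54\right)^2\le(\omega+5)\,\omega\le(\sqrt\Delta+5)\,\omega.
\]
This proves the claim.

Whatever remains of the tree is connected and has weight less than $1$, so~(\ref{eq:cost}) applies to it. Altogether $Z\le1+(\sqrt\Delta+5)w(V)$. Since $v_0\le\min\{1,1/w(V)\}$ and $\Delta\le1/\tau+3$, we conclude that
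\[
\frac{v_0}{v(G,\alpha)}\le Zv_0\le\sqrt\Delta+6\le\frac1{\sqrt\tau}+8. \qedhere
\]
\end{proof}

The threshold $2$ in Theorem~\ref{thm:tough} cannot be lowered below $3/2$, as a construction of \cite{chvatal1973} shows. Take a clique on $2m+1$ vertices, attach a pendant vertex to each, and add $m$ vertices adjacent to all others. This graph has toughness $3m/(2m+1)$. Apply Lemma~\ref{lem:obstruction} with the $2m+1$ former pendant vertices as singleton sets. Then $\ell(V)=2m+1/2$, so the graph is not lossless.

\section{Conclusion}

When the contestant may choose her starting point, the value of the basic quiz show game is unchanged on every 2-connected claw-free graph, and in particular on every bridgeless network. Among claw-free graphs, cut vertices are the only obstruction. The same conclusion holds with consolation prizes in the ranges of Corollary~\ref{cor:bimodal}.

For graphs with claws we have determined the worst-case loss only up to a constant factor. We do not know whether Lemma~\ref{lem:obstruction} describes every obstruction to being lossless. Our results also leave open the game with a fixed starting point, and the two-prize games outside the stated parameter ranges.

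\end{document}
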